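# Maximization of the Information Divergence from Interaction Families over Latent Class and Exchangeable Binary Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

The information divergence from the family of binary distributions with interactions of order at most $d$ is maximized over mixtures of $k$ product measures on $n$ variables, and over exchangeable measures. Let $\gamma_d$, of order $d^{-2}$, be twice the error of the best uniform approximation of the binary entropy by polynomials of degree at most $d$. For fixed $d\ge2$ and $n\to\infty$, the maximum per variable over the mixtures tends to $0$ if $k\le\lceil d/2\rceil$, tends to $\gamma_d$ if $\lceil d/2\rceil<k=o(n)$, and stays above $\gamma_d$ if $k$ grows at least linearly. In the exchangeable case with $d$ fixed, the maximum is found up to $o(1)$ and the global maximizers are described asymptotically.

**Keywords:** Information divergence, Interaction family, Latent class model, Exchangeability, Best polynomial approximation.

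## 1 Introduction

Let $\mathcal E_d$ consist of the probability measures (pm's) on $\{-1,1\}^n$ proportional to $e^f$, where $f$ is a polynomial of degree at most $d$. For a pm $P$, the number
$$D(P\|\mathcal E_d)\triangleq\inf_{R\in\mathcal E_d}D(P\|R),\qquad D(P\|R)=\sum_x P(x)\ln\frac{P(x)}{R(x)},$$
measures the dependence in $P$ that interactions of order at most $d$ leave unexplained.

Maximization of such divergences was proposed by Ay [5]. Matúš [12] showed that the maximum for the binomial family is $(n-1)\ln2$, which settles the case of $d=1$ and exchangeable $P$. Multinomial families and their products are treated in [10, 2]; for general methods and bounds see [13, 14, 15].

Over all pm's, a fixed order $d$ gains almost nothing. There are $d$-wise independent unbiased variables with $O(n^{\lfloor d/2\rfloor})$ joint values [3], and their divergence from $\mathcal E_d$ is $n\ln2-O(\ln n)$. Low orders are nevertheless fitted to neural data [16], so it matters how much they can miss when the dependence comes from a hidden common cause. For $d=2$ and homogeneous populations this is studied in [11, 1], where gaps linear in $n$ are found. For mixtures of $k$ product measures, Han's inequality [8] gives the bound $(n/d)\ln k$.

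This note finds the sharp linear term. For fixed $d$ it is $\gamma_dn$, with $\gamma_d$ of order $d^{-2}$, and it does not depend on $k$ in the whole range $\lceil d/2\rceil<k=o(n)$. For $d\ge2$ neither end of this range can be moved. The result of [12] on the binomial family is then extended, asymptotically in $n$, to every fixed $d$.

The lower bounds use the duality between polynomial approximation and moment matching, familiar from entropy estimation [9, 17]. The main new ingredient is that the best polynomial approximation of the binary entropy is concave on the whole real line. This turns linear predictors into explicit members of $\mathcal E_d$.

## 2 Main results

Let $U$ be the uniform pm on $\{-1,1\}^n$, let $\Pi_\mu$ be the product pm with mean $\mu\in[-1,1]^n$, and let $H$ denote the Shannon entropy in nats. Then $D(\Pi_\mu\|U)=\sum_i\varphi(\mu_i)$, where
$$\varphi(t)\triangleq\tfrac{1+t}2\ln(1+t)+\tfrac{1-t}2\ln(1-t)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}$$
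is $\ln2$ minus the binary entropy at $\frac{1+t}2$. Note that $\varphi''(t)=1/(1-t^2)$.

If $f$ has degree at most $d$ and $\mathsf E_Ue^f\le1$, then the pm $R\in\mathcal E_d$ proportional to $e^f$ satisfies
$$D(\Pi_\mu\|R)\le\sum_i\varphi(\mu_i)-\mathsf E_{\Pi_\mu}f.\tag{1}$$
If $P$ and $Q$ have the same moments up to order $d$, then $D(P\|R)-D(Q\|R)=H(Q)-H(P)$ for all $R\in\mathcal E_d$. Hence
$$D(P\|\mathcal E_d)\ge H(Q)-H(P).\tag{2}$$

Define
$$\gamma_d\triangleq2\min_{\deg p\le d}\ \max_{|t|\le1}|\varphi(t)-p(t)|,$$
and put $m=\lfloor d/2\rfloor$. The classical facts on polynomials used below can be found in [7].

Since best approximations are unique, exactly one polynomial $s=s_d$ of degree at most $d$ satisfies $0\le\varphi-s\le\gamma_d$ on $[-1,1]$. It is even, so $s_{2m+1}=s_{2m}$ and $\gamma_{2m+1}=\gamma_{2m}$. In particular, $s_0=s_1=0$ and $\gamma_0=\gamma_1=\ln2$. Put
$$r\triangleq\varphi-s,\qquad W(t)\triangleq1-(1-t^2)s''(t).$$
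Then $W$ is an even polynomial of degree at most $2m$, $W(\pm1)=1$, and $r''=W/(1-t^2)$. Let $A$ and $B$ be the subsets of $[-1,1]$ where $r=\gamma_d$ and $r=0$, respectively.

**Lemma 1.** *The set $A$ has $m+2$ points, including $\pm1$, and $B$ has $m+1$ points. The polynomial $W$ has $2m$ simple zeros, all in $(-1,1)\setminus(A\cup B)$. There are symmetric pm's $\alpha$ and $\beta$ with supports $A$ and $B$ such that $\alpha-\beta$ is a positive multiple of the divided difference on $A\cup B$.*

*Proof.* By the alternation theorem for the degree $2m+1$, the function $r$ takes the values $0$ and $\gamma_d$ alternately at $2m+3$ points at least. By Rolle's theorem, $r'$ has at most $2m+1$ zeros in $(-1,1)$. Hence $A\cup B$ consists of $\pm1$ and exactly $2m+1$ interior points, and the zeros of $W$ strictly separate the latter. Since $r'(t)\to+\infty$ as $t\to1$, the points $\pm1$ belong to $A$.

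The coefficients of the divided difference on $A\cup B$ are symmetric, alternate in sign and sum to zero. The one at $1$ is positive. Normalizing the positive and negative parts gives $\alpha$ and $\beta$. $\square$

Thus $\alpha$ and $\beta$ have the same moments up to order $2m+1$. For $|u|\le1$, the pm's
$$\alpha_u(a)\triangleq(1+ua)\,\alpha(a),\qquad\beta_u(b)\triangleq(1+ub)\,\beta(b)$$
have the same moments up to order $2m$. Therefore
$$\mathsf E_{\alpha_u}\varphi-\mathsf E_{\beta_u}\varphi=\mathsf E_{\alpha_u}r-\mathsf E_{\beta_u}r=\gamma_d.\tag{3}$$

**Lemma 2.** *Let $d\ge2$ be even. Then*
$$\frac1{64d^2}\le\gamma_d\le\frac1{d(d+1)}.\tag{4}$$
*The polynomial $s$ is convex on $\mathbb R$, $s''(0)>0$, and*
$$s''(t)\le d^2e^{d\sqrt{2y}}\qquad\text{for }|t|\le1+y,\ y\ge0.\tag{5}$$

*Proof.* The Fourier series of $\ln(1\pm\cos\theta)$ give
$$\varphi(\cos\theta)=1-\ln2+\sum_{j=2,4,\dots}\frac{2\cos j\theta}{j^3-j}.$$
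The coefficients decrease, so truncation after $j=d$ has error at most $\frac12\sum_{j>d}2/(j^3-j)$, where the sum is over all integers $j>d$. This equals $1/(2d(d+1))$, which proves the upper bound in (4).

The main step is to show that
$$|W|<1\quad\text{on }(-1,1).\tag{6}$$
Otherwise $M=\max_{[-1,1]}|W|\ge1$ is attained at an interior point $t_0=\cos\theta_0$. Let $\varepsilon$ be the sign of $W(t_0)$. As $W$ is even and $r'$ is odd, $\varepsilon r'(t_0)\ge0$ can be assumed.

The trigonometric polynomial $T(\theta)=\varepsilon W(\cos\theta)$ obeys the Bernstein–Szegő inequality $T'^2+d^2T^2\le d^2M^2$. Hence $\arccos(T/M)$ is Lipschitz with constant $d$. All zeros of $W$ are real, so $W$ increases to the right of its largest zero. Since $W(1)=1$, this zero lies between $t_0$ and $1$. Consequently, as $\theta$ runs from $\theta_0$ down to $0$, the function $\arccos(T/M)$ starts at $0$, visits $\pi/2$ and ends at $\arccos(\varepsilon/M)$. It follows that
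$$d\theta_0\ge\omega\triangleq\tfrac\pi2+\arcsin\tfrac1M .$$
Put $\theta_1=\theta_0-\omega/d\ge0$. Since $\omega\le\pi$, the Lipschitz property also gives $T(\theta)\ge M\cos d(\theta_0-\theta)$ on $[\theta_1,\theta_0]$.

Taylor's formula at $t_0$ with integral remainder yields
$$\gamma_d\ge\varepsilon\,[r(\cos\theta_1)-r(t_0)]\ge\int_{\theta_1}^{\theta_0}K(\theta)T(\theta)\,\mathrm d\theta,\qquad K(\theta)=\frac{\cos\theta_1-\cos\theta}{\sin\theta}.$$
Here $K\ge0$, $K(\theta_1+)=0$, and
$$K'(\theta)=\frac{1-\cos\theta\cos\theta_1}{\sin^2\theta}\ge\frac1{1+|\cos\theta|}\ge\frac12 .$$
Inserting the lower bound on $T$ and integrating by parts,
$$\gamma_d\ge\frac Md\int_{\theta_1}^{\theta_0}K'(\theta)\sin d(\theta_0-\theta)\,\mathrm d\theta\ge\frac{M(1-\cos\omega)}{2d^2}=\frac{M+1}{2d^2}\ge\frac1{d^2}.$$
This contradicts the upper bound in (4), and (6) is proved.

Now $s''=(1-W)/(1-t^2)$ is positive for $|t|<1$ by (6). It is positive for $|t|>1$ because $W>1$ there. By Markov's inequality, $|W'|\le d^2$ on $[-1,1]$. Thus $1-W(t)\le d^2(1-|t|)$ and $s''\le d^2$ on this interval. A polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $\cosh(d\operatorname{arcosh}(1+y))$ for $|t|\le1+y$. Since $\operatorname{arcosh}(1+y)\le\sqrt{2y}$, inequality (5) follows.

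Finally, let $\delta=1/(2d^2)$. On $[1-\delta,1)$ one has $W\ge\frac12$, hence $r''\ge1/(4\delta)$. Comparing $r$ at the midpoint with its mean at the endpoints gives $\gamma_d\ge\delta/32$. $\square$

The first proposition bounds the divergence of any mixture of product measures whose means span a space of dimension at most $k$. Mixtures of $k$ product measures are a special case.

**Proposition 1.** *Let $d\ge1$, $1\le k\le n$, and let $V\subseteq\mathbb R^n$ be a linear subspace of dimension at most $k$. There exists $R\in\mathcal E_d$ such that*
$$D(P\|R)\le\gamma_d\,n+37\min\Big\{\sqrt{kn},\ d^2k\ln\frac{en}k\Big\}$$
*for every mixture $P$ of the pm's $\Pi_\mu$ with $\mu\in V\cap[-1,1]^n$.*

*Proof.* By convexity of the divergence it suffices to treat $P=\Pi_\mu$.

The coordinates are first reordered by greedy removal, a device known from subset selection for matrices [4]. Let $I$ be a set of $i\ge2k$ indices, and let $\Gamma$ be the orthogonal projector of $\mathbb R^I$ onto the space of restrictions of the vectors of $V$. Its trace is at most $k$, so $\Gamma_{jj}\le k/i$ for some $j\in I$. For $\mu\in V$,
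$$\mu_j=\sum_{l\in I\setminus\{j\}}\frac{\Gamma_{jl}}{1-\Gamma_{jj}}\,\mu_l .$$
The squares of these coefficients sum to $\Gamma_{jj}/(1-\Gamma_{jj})\le2k/i$. Starting from $i=n$, place $j$ in position $i$, remove it from $I$, and repeat. After this reordering, for each $i\ge2k$ there is a linear form $L_i$ in $x_1,\dots,x_{i-1}$ with $L_i(\mu)=\mu_i$ on $V$, whose coefficient vector has Euclidean norm at most $\sigma_i\triangleq\sqrt{2k/i}$.

For $1\le i\le n$ let $d_i$ be the largest even integer with $0\le d_i\le d$ and $d_i^2\sigma_i\le1$. If $d_i=0$, put $f_i=0$. Otherwise $i\ge32k$, and one can put
$$f_i(x)=s_{d_i}(L_i(x))+s_{d_i}'(L_i(x))\,\big(x_i-L_i(x)\big).\tag{7}$$
The polynomial $f=\sum_if_i$ has degree at most $d$.

For fixed $x_1,\dots,x_{i-1}$, write $f_i=a+bx_i$. This is a tangent line of the convex function $s_{d_i}$, so $a+bt\le s_{d_i}(t)\le\varphi(t)$ on $[-1,1]$. At $t=\tanh b$ the inequality reads $e^a\cosh b\le1$. Averaging successively over $x_n,\dots,x_1$ gives $\mathsf E_Ue^f\le1$, so (1) applies.

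Let $d_i>0$. Under $\Pi_\mu$, the variable $\xi=L_i(x)-\mu_i$ is centered and independent of $x_i$. Put $y=|\xi|/\sigma_i$. Taylor's formula, (5) and $d_i^2\sigma_i\le1$ give
$$s_{d_i}(\mu_i)-\mathsf Ef_i\le\tfrac12d_i^2\,\mathsf E\,\xi^2e^{d_i\sqrt{2|\xi|}}\le\tfrac12d_i^2\sigma_i^2\,\mathsf E\,y^2e^{\sqrt{2y}}.$$
Hoeffding's lemma gives $\mathsf Ee^{\pm\xi/\sigma_i}\le e^{1/2}$, hence $\mathsf Ee^y\le2e^{1/2}$. Moreover, $\sqrt{2y}\le1+y/2$ and $y^2\le16e^{y/2-2}$. Therefore
$$s_{d_i}(\mu_i)-\mathsf Ef_i\le10\,d_i^2\sigma_i^2\le10\,\eta_i,\qquad\eta_i\triangleq\min\{\sigma_i,\ d^2\sigma_i^2\}.$$
This is trivially true also when $d_i=0$.

If $d_i\ge d-1$ then $\gamma_{d_i}=\gamma_d$. Otherwise $d^2\sigma_i\ge(d_i+2)^2\sigma_i>1$, and (4) together with $\gamma_0<\frac34$ gives $\gamma_{d_i}\le3/(d_i+2)^2<3\sigma_i=3\eta_i$. In both cases
$$\varphi(\mu_i)-\mathsf Ef_i\le\gamma_d+13\,\eta_i.$$
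The sum of the $\eta_i$ is at most $2\sqrt{2kn}$. Splitting it at $i=k$ shows that it is also at most $2\sqrt2\,k+2d^2k\ln(n/k)$. The assertion follows from (1). $\square$

**Remark.** The construction also covers mixtures without exact linear relations. Let $d\ge2$ and $P=\int\Pi_\mu\,\zeta(\mathrm d\mu)$. Suppose that the coordinates $\mu_i$, as elements of $L^2(\zeta)$, fall into $N$ nonempty classes of diameter at most $\delta$. Put $f_i=0$ for the first index of each class. For the other indices use (7) with $s_d$, taking for $L_i$ the average of the $j$ preceding variables of the class. Then $|L_i|\le1$ and $\mathsf E(L_i-\mu_i)^2\le\delta^2+1/j$. Integrating (1) and using (5) with $y=0$ gives
$$D(P\|\mathcal E_d)\le\gamma_dn+d^2\big[\delta^2n+N\ln(en/N)\big].\tag{8}$$

Let $\Delta_d(n,k)$ be the supremum of $D(P\|\mathcal E_d)$ over the mixtures $P$ of at most $k$ product pm's.

**Proposition 2.** *Let $d\ge2$ be fixed, let $k=k_n$, and let $n\to\infty$.*

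*(i) If $k\le\lceil d/2\rceil$, then $\Delta_d(n,k)/n\to0$.*

*(ii) If $k>\lceil d/2\rceil$ and $k/n\to0$, then $\Delta_d(n,k)/n\to\gamma_d$.*

*(iii) If $\liminf k/n>0$, then $\liminf\Delta_d(n,k)/n>\gamma_d$.*

*Proof.* (i) Fix $0<\eta<1$ and put $\varphi_\eta(t)=\varphi((1-\eta)t)$. Split the indices into at most $\lceil2/\eta\rceil^k$ classes such that, within a class, the means in each of the $k$ components vary by at most $\eta$.

For a class $J$, let $t_1,\dots,t_k$ be the averages over $J$ of the means in the components. Let $p_J$ be the Hermite interpolant of $\varphi_\eta$ at the nodes $t_1,t_1,\dots,t_k,t_k$. Its degree is at most $2k-1\le d$. Since $\varphi_\eta^{(2k)}\ge0$, the remainder formula gives $p_J\le\varphi_\eta\le\varphi$ on $[-1,1]$. By Newton's formula, $|p_J''|$ is bounded there by a constant $C$ depending only on $\eta$ and $d$.

Let $\bar x_J$ be the average of $x$ over $J$. The binomial estimate $U(\bar x_J=t)\le e^{-|J|\varphi(t)}$ shows that
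$$f=\sum_J\big[\,|J|\,p_J(\bar x_J)-\ln(|J|+1)\big]$$
satisfies $\mathsf E_Ue^f\le1$. Under the $l$-th component, $\bar x_J$ has mean $t_l$ and variance at most $1/|J|$. So $\mathsf E\,p_J(\bar x_J)\ge\varphi_\eta(t_l)-C/|J|$. By (1) and convexity,
$$\Delta_d(n,k)\le n\max_{|t-t'|\le2\eta}|\varphi(t)-\varphi(t')|+\lceil2/\eta\rceil^k\big(C+\ln(n+1)\big).$$
Divide by $n$, let $n\to\infty$, and then let $\eta\to0$.

(ii) The upper bound is in Proposition 1. For a finitely supported pm $\zeta$ on $[-1,1]$, let $S_\zeta^n=\sum_t\zeta(t)\Pi_{(t,\dots,t)}$. Under $S^n_\zeta$, a product of $j$ distinct variables has mean $\mathsf E_\zeta t^j$.

Take $u=0$ for odd $d$ and $u=1$ for even $d$. Then $\alpha_u$ has $\lceil d/2\rceil+1$ atoms, and $S_{\alpha_u}^n$ and $S_{\beta_u}^n$ have the same moments up to order $d$. The entropy of a mixture is at least the average entropy of its components, and exceeds this average by at most the logarithm of their number. Thus (2) and (3) give
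$$D(S^n_{\alpha_u}\|\mathcal E_d)\ge\gamma_dn-\ln\big(\lceil d/2\rceil+1\big).\tag{9}$$

(iii) Let $\gamma'$ be twice the uniform distance of $\varphi$ from the polynomials of degree at most $d$ that have no quadratic term. Since $s''(0)>0$ and the best approximation is unique, $\gamma'>\gamma_d$. By the Hahn–Banach and Riesz theorems, there are pm's $\alpha',\beta'$ on $[-1,1]$ with $\mathsf E_{\alpha'}\varphi-\mathsf E_{\beta'}\varphi=\gamma'$ whose moments agree in all orders $j\le d$ except $j=2$. By Carathéodory's theorem, each can be taken with at most $d+2$ atoms.

Let $N$ be the largest power of two not exceeding $\min\{n,k/(d+2)^2\}$. Take independently a uniformly random row $v$ of a Hadamard matrix of order $N$, a vector $y$ with law $S^N_{\alpha'}$, and a vector $z$ with law $S_\alpha^{n-N}$. Let $P$ be the law of $(v_1y_1,\dots,v_Ny_N,z)$. It is a mixture of at most $N(d+2)^2\le k$ product pm's.

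Define $Q$ in the same way from $\beta'$ and $\beta$. Since $\mathsf Ev_iv_j=0$ for $i\ne j$, the second moments of $\alpha'$ and $\beta'$ play no role. So $P$ and $Q$ have the same moments up to order $d$. As $\varphi$ is even, (2) gives
$$D(P\|\mathcal E_d)\ge\gamma'N+\gamma_d(n-N)-\ln\big(N(d+2)^2\big).$$
It remains to note that $\liminf N/n>0$. $\square$

An exchangeable pm is determined by the law of $\bar x=\frac1n\sum x_i$ on the grid $G=\{2j/n-1:0\le j\le n\}$. Let $\bar U$ be this law under $U$. Let $\mathcal B_d$ be the family of the pm's on $G$ proportional to $\bar Ue^p$ with $\deg p\le d$, so that $\mathcal B_1$ is the binomial family. For a pm $P$ on $G$ put
$$\tau_d(P)\triangleq D(P\|\mathcal B_d).$$
This equals the divergence of the corresponding exchangeable pm from $\mathcal E_d$. Indeed, averaging an exponent $f$ over the permutations preserves its mean, does not increase $\ln\mathsf E_Ue^f$, and produces a polynomial of degree at most $d$ in $\bar x$.

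Put $A^\circ=A\setminus\{\pm1\}$, $w=\alpha(A^\circ)$ and
$$\kappa\triangleq H(\beta)-H(\alpha)+\tfrac12\sum_{a\in A^\circ}\alpha(a)\ln\tfrac{\pi(1-a^2)}2-\tfrac12\sum_{b\in B}\beta(b)\ln W(b).$$

**Proposition 3.** *For fixed $d\ge1$ and $n\to\infty$,*
$$\max\tau_d=\begin{cases}\gamma_d\,n+\frac w2\ln n+\kappa+o(1),&d\text{ odd},\\[2pt]\gamma_d\,(n+1)+\frac w2\ln n+\kappa+o(1),&d\text{ even}.\end{cases}$$
*For all large $n$, every global maximizer has exactly $\lceil d/2\rceil+1$ atoms. They correspond to the atoms $a$ of $\alpha_u$, where $u=0$ for odd $d$ and $u\in\{-1,1\}$ for even $d$. The atom corresponding to $a$ has mass $\alpha_u(a)+o(1)$. It is located at $a$ if $a=\pm1$, and at $a+o(n^{-1/2})$ otherwise.*

*Proof.* Below, $c$ and $C$ denote positive constants depending only on $d$, and $p,q$ denote polynomials of degree at most $d$.

*Step 1: preliminaries.* Call a pair $(P,Q)$ of pm's on $G$ admissible if their moments agree up to order $d$. By the duality of information projections [6], $\tau_d(P)$ is the maximum of
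$$F(P,Q)=D(P\|\bar U)-D(Q\|\bar U)$$
over the $Q$ admissible with $P$. So the task is to maximize $F$ over the admissible pairs.

Let $\ell(t)=-\ln\bar U(t)-n\varphi(t)$. Then $\ell(\pm1)=0$, and Stirling's bounds give
$$0\le\ell\big(\tfrac{2j}n-1\big)\le\tfrac12\ln\tfrac{8j(n-j)}n\quad(0<j<n),\qquad\ell(t)=\tfrac12\ln\tfrac{\pi n(1-t^2)}2+o(1),\tag{10}$$
the latter locally uniformly in $(-1,1)$. Put $g=\gamma_d-r$ and $\nu=e^{-nr-\ell}$. For admissible pairs $\mathsf E_Ps=\mathsf E_Qs$, and hence
$$F(P,Q)=\gamma_dn+\mathsf E_P(\ell-ng)-H(P)-\sum_tQ(t)\ln\frac{Q(t)}{\nu(t)}.\tag{11}$$

By Lemma 1, the interior extrema of $r$ are nondegenerate, and $r$ has infinite slope at $\pm1$. Therefore
$$g(t)\ge c\operatorname{dist}(t,A)^2,\qquad r(t)\ge c\operatorname{dist}(t,B)^2.\tag{12}$$
Partition $G$ into cells $I_a$, $a\in A$, according to the nearest point of $A$. Partition it likewise into cells $J_b$, $b\in B$.

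The grid has mesh $2/n$, so Laplace's method and (10) give $\nu(J_b)\to W(b)^{-1/2}$. They also show that, under the conditional pm $\nu(\cdot|J_b)$, the law of $\sqrt n(t-b)$ tends to the centered normal law with variance $1/r''(b)$. Call a sequence of pm's $Q$ *regular* if the masses $Q(J_b)$ are bounded away from zero and the conditional pm's $Q(\cdot|J_b)$ have these same normal limits.

Since $d<2|B|$, the formulas
$$\|p\|^2=\sum_b\big[p(b)^2+p'(b)^2\big],\qquad|p|_n^2=\sum_b\big[p(b)^2+p'(b)^2/n\big]$$
define norms, and $\|p\|\le\sqrt n\,|p|_n$. For regular $Q$ there is $c_0>0$ such that, for large $n$ and all $p$,
$$\mathsf E_Q\,p^2\ge c_0\,|p|_n^2.\tag{13}$$
To see this, choose $b$ with the largest term in $|p|_n^2$. Both sets $\{t:1\le\pm\sqrt n(t-b)\le2\}$ have $Q$-mass bounded away from zero. On one of them, $|p(b)+p'(b)(t-b)|\ge|p(b)|+|p'(b)|/\sqrt n$. The Taylor remainder there is $O(\|p\|/n)=o(|p|_n)$.

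Let $\lambda(a)=\frac12\ln\frac{\pi n(1-a^2)}2$ for $a\in A^\circ$, and $\lambda(\pm1)=0$. For pm's $\tilde\alpha$ on $A$ and $\tilde\beta$ on $B$, put
$$\Phi(\tilde\alpha,\tilde\beta)=\mathsf E_{\tilde\alpha}\lambda-H(\tilde\alpha)+H(\tilde\beta)-\tfrac12\mathsf E_{\tilde\beta}\ln W.$$
By symmetry, $H(\alpha_u)=H(\alpha)-\mathsf E_\alpha\varphi(ut)$, and similarly for $\beta$. Hence
$$\Phi(\alpha_u,\beta_u)=\tfrac w2\ln n+\kappa+\psi(u),\qquad\psi(u)\triangleq\mathsf E_\alpha\varphi(ut)-\mathsf E_\beta\varphi(ut).$$
Divided differences of even order of even powers are nonnegative. So $\psi$ is a series in $u^2$ with nonnegative coefficients. By (3), it increases strictly in $|u|$ from $\psi(0)=0$ to $\psi(\pm1)=\gamma_d$.

*Step 2: lower bound.* Take $u=0$ for odd $d$ and $u=1$ for even $d$. Let $a_n$ and $b_n$ be grid points nearest to $a\in A$ and $b\in B$, and let $P$ give mass $\alpha_u(a)$ to $a_n$.

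Let $Q_b$ be the pm proportional to $\exp(-nr''(b)(t-b_n)^2/2)$ on the grid points with $|t-b_n|\le n^{-2/5}$. On this window, $Q_b=(1+o(1))W(b)^{1/2}\nu$ uniformly. The mixture $Q_0=\sum_b\beta_u(b)Q_b$ is regular. Each $Q_b$ has mean $b_n$ and variance $O(1/n)$, so
$$\Lambda(p)\triangleq\mathsf E_Pp-\mathsf E_{Q_0}p=O(\|p\|/n).$$

By (13), there is $q$ with $\mathsf E_{Q_0}qp=\Lambda(p)$ for all $p$. Taking $p=q$ gives $|q|_n=O(n^{-1/2})$. Thus $\|q\|=O(1)$, and $q=O(n^{-2/5})$ on the windows. For large $n$, therefore, $Q=(1+q)Q_0$ is a pm admissible with $P$. By (11),
$$F(P,Q)=\gamma_dn+\Phi(\alpha_u,\beta_u)+o(1),$$
which is the asserted value.

*Step 3: upper bound.* Let $(P,Q)$ be any sequence of maximizing pairs. Put $\tilde\alpha(a)=P(I_a)$ and $\tilde\beta(b)=Q(J_b)$. Both entropies and $\ell$ are $O(\ln n)$, so Step 2 and (11) give $\mathsf E_Pg+\mathsf E_Qr=O(\delta^2)$, where $\delta=\sqrt{\ln n/n}$.

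By (12), the moments of $\tilde\alpha$ and $\tilde\beta$ up to order $d$ differ by $O(\delta)$. The signed measures on $A\cup B$ with vanishing moments up to order $d$ are spanned by $\alpha-\beta$ for odd $d$, and by $\alpha-\beta$ and $t(\alpha-\beta)$ for even $d$. As $\tilde\alpha$ is a pm and $\pm1\in A$, it follows that
$$(\tilde\alpha,\tilde\beta)=(\alpha_u,\beta_u)+O(\delta)$$
for some $u=u_n\in[-1,1]$, with $u=0$ for odd $d$. Since $\delta\ln n\to0$, also $\Phi(\tilde\alpha,\tilde\beta)=\Phi(\alpha_u,\beta_u)+o(1)$.

Next, uniformly for $t\in I_a$,
$$\ell(t)\le\lambda(a)+\tfrac12ng(t)+o(1).\tag{14}$$
For $a\in A^\circ$, this follows from (10) if $|t-a|\le n^{-1/4}$, and from $ng(t)\ge c\sqrt n$ otherwise. For $a=\pm1$, let $t$ lie $j\ge1$ grid steps from $a$. Then $\ell(t)\le\frac12\ln(8j)$, while $r'(t)=\operatorname{artanh}t+O(1)$ implies $ng(t)\ge cj\ln(en/j)$. For large $n$ the last expression exceeds $\ln(8j)$ for all $1\le j\le n$.

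Inserting (14) and $H(P)\ge H(\tilde\alpha)$ into (11) gives
$$F(P,Q)\le\gamma_dn+\tfrac w2\ln n+\kappa+\psi(u)-\tfrac n2\mathsf E_Pg-\sum_b\tilde\beta(b)\,D\big(Q(\cdot|J_b)\,\|\,\nu(\cdot|J_b)\big)+o(1).$$
Together with Step 2, this proves the formula for the maximum. It also shows that $n\mathsf E_Pg\to0$, and that $|u|\to1$ for even $d$. The masses $\tilde\beta(b)$ are bounded away from zero because $B\subset(-1,1)$. So the conditional divergences tend to zero, and $Q$ is regular by Pinsker's inequality. Finally, by (12), uniformly over the atoms $t\in I_a$ of $P$,
$$n(t-a)^2=o\big(1/P(t)\big).\tag{15}$$

*Step 4: the atoms.* Let $v$ be a signed measure of total mass zero on the support of $P$. Choose $q$ with $\mathsf E_Qqp=\sum_tv(t)p(t)$ for all $p$. The pair $(P+\varepsilon v,(1+\varepsilon q)Q)$ is admissible for small $|\varepsilon|$. Along it, the second derivative of $F$ at $\varepsilon=0$ cannot be positive. With (13), this gives
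$$\sum_t\frac{v(t)^2}{P(t)}\le\mathsf E_Qq^2\le\frac1{c_0}\max_{p\ne0}\frac{\big(\sum_tv(t)p(t)\big)^2}{|p|_n^2}.\tag{16}$$

Suppose that one cell $I_a$ contains two atoms $t,t'$, and take $v(t)=1$, $v(t')=-1$. Since $|p(t)-p(t')|\le C\|p\||t-t'|$, inequality (16) yields $1/P(t)+1/P(t')=O(n(t-t')^2)$. For large $n$ this contradicts (15). Hence each cell contains at most one atom, which settles their number for odd $d$.

For even $d$, reflection allows the assumption $u\to1$. Then $P(I_{-1})\to0$, and the other cells have masses bounded away from zero. Suppose that every cell $I_a$, including $I_{-1}$, contains an atom $t_a$, and take $v(t_a)=a\,\alpha(a)$. The polynomial $tp(t)$ has degree at most $2m+1$, so
$$\sum_av(t_a)p(t_a)=\sum_bb\,\beta(b)p(b)+O\Big(\|p\|\sum_a|t_a-a|\Big).$$
By (15), the right-hand side of (16) is $o(1/P(t_{-1}))$. The left-hand side is at least $\alpha(-1)^2/P(t_{-1})$. Thus $I_{-1}$ contains no atom for large $n$, and there are exactly $m+1$ atoms.

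In both cases all atoms have masses bounded away from zero, so $ng\to0$ at each of them. Their locations follow from (12), and at $\pm1$ from the estimate $ng(t)\ge cj\ln(en/j)$. $\square$

## 3 Example

For $d=1$ one has $A=\{\pm1\}$, $B=\{0\}$ and $W=1$. Hence $w=0$ and $\kappa=-\ln2$, and Proposition 3 returns the value $(n-1)\ln2$ of [12], up to the error term.

For $d=2$ and $d=3$, the set $A$ is $\{-1,0,1\}$. Therefore $s(t)=t^2\ln2-\gamma_2$ and $B=\{\pm b\}$, where $b>0$ solves $\operatorname{artanh}b=2b\ln2$. Numerically,
$$b\approx0.8073,\qquad\gamma_2=b^2\ln2-\varphi(b)\approx0.0756,\qquad w=1-b^2\approx0.348.$$
So, for large $n$, pair interactions describe every mixture of $o(n)$ product measures to within $0.11$ bit per variable. Triple interactions do not improve the worst case to first order.

By (9), a mixture of two product measures is already asymptotically worst. With probability $b^2\approx0.652$ all variables equal $1$, and otherwise they are fair coin tosses. The global maximizers of $\tau_2$ have a similar form for large $n$: one atom is at $1$ or $-1$, and the other is near $0$. Thus they break the sign symmetry of the family. The maximizers of $\tau_3$ divide the mass $b^2$ almost equally between $1$ and $-1$.

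## 4 Discussion

The quantity $D(P\|\mathcal E_d)$ is the amount by which the maximum entropy model built from the $d$-dimensional marginals overestimates $H(P)$. Proposition 1 limits this error when the variables are conditionally independent given a hidden variable with $o(n)$ states. No symmetry among the variables is needed, and the components need not be separated. By (4) and Proposition 2, the order needed for an asymptotic error of $\varepsilon$ per variable on this class is proportional to $\varepsilon^{-1/2}$, up to constant factors.

Continuous hidden variables are covered by (8). If each $\mu_i$ is a monotone function of one real common input, then rounding values and quantiles bounds $N$ in terms of $\delta$ alone. For fixed $d\ge2$, the divergence is then at most $\gamma_dn+o(n)$. This includes the threshold model of [11] with arbitrary thresholds and arbitrary couplings to a single common input.

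Propositions 2 and 3 have the same linear term. Below the linear threshold for $k$, heterogeneous populations are therefore asymptotically no harder to model than exchangeable ones. At the other extreme, $\Delta_d(n,k)/n$ tends to $\ln2$ once $k$ exceeds a suitable multiple of $n^{\lfloor d/2\rfloor}$, by [3]. The limiting value between these two ranges is not determined here. Neither is an explicit length $n$ beyond which the count of atoms in Proposition 3 holds.
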